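# Five Base Arms at a Time Determine the Payoff of a Separable Structural Equation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the signals of selected base arms propagate through a nonlinear network, the payoff contains interactions of every order. We ask how many base arms must be active simultaneously for the scalar payoff alone to determine the payoff of every other combination. We consider additively separable structural equation models with analytic components, in which each nonlinear node has nonzero curvature at rest. The answer is exactly five. It is independent of the number of nodes, the depth and the function class, and the graph may be unknown and cyclic. Four active arms do not suffice, and without the curvature condition half of all arms may be needed. Consequently, the smallest fixed design of super arms of size $s$ that determines the payoff on $N$ nodes has $\Theta((N/s)^5)$ members. For noise-free payoffs, we obtain an explicit logarithmic regret bound that uses no endogenous feedback.

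## I. Introduction

A *combinatorial bandit* offers far more actions than an agent can try, so learning depends on predicting the value of untried *super arms*. For a linear payoff, single base arms reveal everything. For an arbitrary payoff, small super arms say nothing about larger ones.

*Structural Equation Models* (SEMs) lie between these extremes. Selected signals enter the nodes of a graph, travel along its edges and are collected into a payoff. Linear edges were studied in [2], and Bauschmann and Maghsudi [1] allow an analytic function on every edge. In both works the agent sees the value of every node, which turns learning the edges into a regression problem.

We remove this feedback. The agent sees only the signals it admitted and the resulting payoff. *Is there a cardinality $s$, independent of the network, such that the payoffs of super arms of size $s$ determine all others?*

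Two obvious approaches fail. The payoff has no bounded interaction order, since a chain can already produce $e^{z_1+\dots+z_N}$. Nor can one first recover the graph, since the symmetric payoff $e^{z_1}+e^{z_2}+e^{z_1+z_2}-3$ arises from either orientation of an edge with function $\ln((1+e^u)/2)$.

**Literature Overview.** Joint effects have been inferred from single interventions under additive Gaussian noise [3], and for outcomes that are additive in the actions [4]. Both results concern acyclic models whose action variables are all observed. The closest results with hidden nodes are those of Vizuete and Hendrickx [5], [6], continued in [7]. They identify the nonlinear edges of an acyclic network from its sinks. They assume a known graph and do not limit the number of simultaneous excitations.

In identity testing, a nonzero sum of powers of linear forms has a monomial of logarithmic support [8], and powers of independent forms are treated in [9]. Such sums correspond to linear edges in our setting.

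Our proof starts from the observation that the graph of the payoff is a *translation hypersurface*. Lie and Wirtinger related hypersurfaces with two such structures to algebraic curves [10], [11, Sec. 4.4]. Their theory assumes that the two hypersurfaces coincide, which is what we need to prove. We borrow three classical ideas:

- the trace arguments behind the converse of Abel's theorem and its finite-order relatives [12]–[14];
- the duality of self-associated point sets [15];
- Castelnuovo's construction of a rational curve from quadrics [16].

We prove the versions we need, because sparse graphs produce points that are far from general position.

**Contribution.** We show that the threshold is exactly five for all models satisfying one explicit inequality per nonlinear node. To our knowledge, no bound independent of the network size was known for this problem, even for acyclic graphs. We deduce the optimal order of a fixed design and a regret bound without endogenous feedback. The bandit step uses established techniques [17]–[19]. See [20] for recent bounds when the reward function is known.

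**Outline.** Section II defines the problem and Section III the policy. Section IV states the results, Section V gives the extremal instances, and Section VI concludes. A comparison and the remaining proofs are in the Appendix.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\odot$ for the entrywise product, and $\|\mathbf z\|_0$ for the number of nonzero entries. The coefficient of $\sigma^m$ in a series $A$ is $[\sigma^m]A$, and $\partial_q$ is the derivative in direction $q$.

## II. Problem Statement

A *model* consists of real functions $f_{ij}$ and $h_j$, $i,j\in[N]$, that are analytic near $0$ and vanish there, with $f_{jj}=0$. An exogenous vector $\mathbf z$ produces an endogenous vector $\mathbf y$ and a *payoff* through

$$y_i=z_i+\sum_j f_{ij}(y_j),\qquad r(\mathbf z)=\sum_j h_j(y_j).\tag{1}$$

We require $\mathbf J=\mathbf I-(f_{ij}'(0))_{i,j}$ to be invertible, and we take the analytic solution with $\mathbf y(\mathbf 0)=\mathbf 0$. This is the model of [1] with identity exogenous activations. Cycles are allowed.

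In round $t$, the agent selects $\mathbf x_t$ from $\mathcal X=\{\mathbf x\in\{0,1\}^N:\|\mathbf x\|_0\le s\}$. A fresh vector $\mathbf b_t\sim\mathcal B$ is drawn, with independent, absolutely continuous entries in $[0,1]$. The agent observes $\mathbf z_t=\mathbf x_t\odot\mathbf b_t$ and $r(\mathbf z_t)$, but not $\mathbf y_t$.

Let $\mu(\mathbf x)=\mathbb E[r(\mathbf x\odot\mathbf b)]$ and $\Delta(\mathbf x)=\max_{\mathcal X}\mu-\mu(\mathbf x)$. The *expected regret* is $\mathcal R(T)=\mathbb E\sum_{t\le T}\Delta(\mathbf x_t)$. The largest gap is $\Delta_{\max}$, and the smallest positive gap is $\Delta_{\min}$.

## III. Decision-Making Strategy

The policy first fits the payoff within a given class $(r_\theta)_{\theta\in\Theta}$, $\Theta\subseteq\mathbb R^P$. It then learns $\mathcal B$ optimistically. Let $5\le s\le N$.

### A. Covering Design

Partition $[N]$ into $K=\lceil N/\lfloor s/5\rfloor\rceil$ groups of at most $\lfloor s/5\rfloor$ arms. Let $\mathcal C\subseteq\mathcal X$ consist of the $\binom K5$ unions of five groups. Any five base arms then occur together in a member of $\mathcal C$.

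### B. Distributional UCB

Given a fitted payoff $\hat r$, put $L=\max_i\max_{[0,1]^N}|\partial_i\hat r|$. Let $\mathbf m_t[i]$ count the observations of arm $i$ before round $t$. Let $\hat\mu_t(\mathbf x)$ be the mean of $\hat r(\mathbf x\odot\mathbf b)$ under the product of the arms' empirical distributions. The upper confidence bound (UCB) is

$$\hat\mu_t(\mathbf x)+L\sum_i x_i\,\mathbf C_t[i],\qquad \mathbf C_t[i]=\sqrt{\frac{3\ln t}{2\,\mathbf m_t[i]}}.\tag{2}$$

**Algorithm 1 (Cover-UCB).**

1. Play every member of $\mathcal C$ exactly $P+1$ times.
2. Choose any $\theta\in\Theta$ that reproduces all observed payoffs, and set $\hat r=r_\theta$.
3. In each later round, play a maximizer of (2) over $\mathcal X$.

## IV. Theoretical Analysis

Brackets after a statement locate its proof. Call node $j$ *linear* if $h_j$ and all $f_{ij}$, $i\in[N]$, are linear. Define its *curvature* by

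$$D_j=h_j''(0)+\sum_i\partial_i r(\mathbf 0)\,f_{ij}''(0).$$

**Assumption IV.1.** The model is *regular*: every node that is not linear has $D_j\ne0$.

Linear nodes are unrestricted, so this accommodates the sinks that occur when all $h_j=\mathrm{id}$. It excludes nonlinear nodes whose components are all odd functions.

**Assumption IV.2** (for Algorithm 1 only)**.** Every $\theta\in\Theta$ describes a regular model, and the true model is among them. The map $(\theta,\mathbf z)\mapsto r_\theta(\mathbf z)$ is analytic on an open neighborhood of $\Theta\times[0,1]^N$.

**Theorem IV.3.** *Let $r$ and $\tilde r$ be the payoffs of two regular models on $[N]$. If $r(\mathbf z)=\tilde r(\mathbf z)$ for all sufficiently small $\mathbf z\ge\mathbf 0$ with $\|\mathbf z\|_0\le5$, then $r=\tilde r$ near $\mathbf 0$.* [Appendix B]

Equality extends to any connected open set containing $\mathbf 0$ on which both payoffs are analytic. The two graphs may differ, and the components need not belong to a finite-dimensional space. The number five cannot be lowered, and regularity cannot be dropped.

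**Proposition IV.4.**

1. *For every $N\ge6$, there are two regular polynomial models whose payoffs differ but agree whenever $\|\mathbf z\|_0\le4$.* [V-A]
2. *For every $N=2m+1\ge3$, there are two acyclic polynomial models whose payoffs differ but agree whenever $\|\mathbf z\|_0\le m$.* [V-B]

Call $\mathcal D\subseteq\mathcal X$ *determining* if two regular payoffs must coincide once they agree at $\mathbf x\odot\mathbf b$ for all $\mathbf x\in\mathcal D$ and all small $\mathbf b\ge\mathbf 0$.

**Corollary IV.5.** *Let $N\ge6$. For $s\le4$, no determining family exists. For $5\le s\le N$, the smallest one has at least $\frac12(N/s)^5$ and at most $\binom K5=\mathcal O((N/s)^5)$ members.* [Appendix C-1]

**Theorem IV.6.** *Under Assumption IV.2, Algorithm 1 almost surely obtains $\hat r=r$ on $[0,1]^N$, and*

$$\mathcal R(T)\le\left[(P+1)\binom K5+\frac{\pi^2}{3}N\right]\Delta_{\max}+\frac{48L^2sN\ln T}{\Delta_{\min}}.$$

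[Appendix C-2]

The bound in [1] for cyclic graphs is $\mathcal O(N\sqrt T\ln T)$. It needs endogenous feedback and a small Taylor remainder. Theorem IV.6 needs neither, but it does require regularity and exact payoffs. We make no claim about computational efficiency.

## V. Instance Analysis

### A. Cyclic Sign Instance

On six nodes, let $f_{ij}(u)=u$ for distinct $i,j\le4$, and $f_{5j}(u)=f_{6j}(u)=u^4$ for $j\le4$. There are no other edges. Let $h_j(u)=u^2$ for $j\le5$ and $h_6(u)=-u^2$. All curvatures are $\pm2$.

For $j\le4$, solving (1) gives $4y_j=2z_j-(z_1+z_2+z_3+z_4)$. Hence

$$r=\tfrac14\sum_{i\le4}z_i^2+z_5^2-z_6^2+2(z_5-z_6)\sum_{j\le4}y_j^4,$$

$$64\sum_{j\le4}y_j^4=\sum_{i\le4}z_i^4+6\sum_{i<k\le4}z_i^2z_k^2-24z_1z_2z_3z_4.$$

For the second model, negate all six edges between node 1 and nodes 2, 3, 4. This replaces $z_1$ by $-z_1$ in the payoff, so

$$r-\tilde r=-\tfrac32\,z_1z_2z_3z_4(z_5-z_6).\tag{3}$$

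Adding isolated linear nodes proves Proposition IV.4(1).

### B. Irregular Gate Instance

Take nodes $a_1,b_1,\dots,a_m,b_m$ and $c$. For $k<m$, node $a_{k+1}$ sends $u^2$ and node $b_{k+1}$ sends $-u^2$ to both $a_k$ and $b_k$. Node $c$ sends $\pm u$ to both $a_m$ and $b_m$, and this sign distinguishes the two models. The payoff is $y_{a_1}^2-y_{b_1}^2$.

With $U_k=y_{a_k}^2-y_{b_k}^2$ and $U_{m+1}=\pm z_c$, we have

$$U_k=(z_{a_k}-z_{b_k})(z_{a_k}+z_{b_k}+2U_{k+1}).$$

The payoffs therefore differ by $2^{m+1}z_c\prod_k(z_{a_k}-z_{b_k})$, which proves Proposition IV.4(2).

## VI. Conclusion

In a regular separable SEM, the interactions among at most five base arms determine all higher ones, even when the graph cannot be identified. Endogenous feedback is therefore unnecessary for exact prediction of the payoff. Quantitative stability under noise, efficient reconstruction and the exact threshold within acyclic models remain open.

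## References

[1] C. Bauschmann and S. Maghsudi, "Graph structured combinatorial semi-bandit with nonlinear reward associations through separable signals," arXiv:2606.14650, 2026.

[2] B. Nourani-Koliji, S. Ghoorchian, and S. Maghsudi, "Linear combinatorial semi-bandit with causally related rewards," *IJCAI*, 2022.

[3] S. Saengkyongam and R. Silva, "Learning joint nonlinear effects from single-variable interventions in the presence of hidden confounders," *UAI*, 2020.

[4] A. Kekić, S. H. Garrido Mejia, and B. Schölkopf, "Learning joint interventional effects from single-variable interventions in additive models," *ICML*, 2025.

[5] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability: The static case," arXiv:2309.06854, 2023.

[6] R. Vizuete and J. M. Hendrickx, "Nonlinear network identifiability with full excitations," arXiv:2405.07636, 2024.

[7] R. Anantharaman, R. Vizuete, J. M. Hendrickx, and A. Mauroy, "Identification of nonlinear acyclic networks in continuous time from nonzero initial conditions and full excitations," arXiv:2603.03943, 2026.

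[8] M. A. Forbes and A. Shpilka, "Explicit Noether normalization for simultaneous conjugation via polynomial identity testing," *RANDOM*, 2013.

[9] P. Koiran and M. Skomra, "Derandomization and absolute reconstruction for sums of powers of linear forms," arXiv:1912.02021, 2019.

[10] J. B. Little, "Translation manifolds and the converse of Abel's theorem," *Compositio Math.*, vol. 49, 1983.

[11] J. V. Pereira and L. Pirio, *An Invitation to Web Geometry*, arXiv:1107.0595.

[12] P. A. Griffiths, "Variations on a theorem of Abel," *Invent. Math.*, vol. 35, 1976.

[13] J. A. Wood, "A simple criterion for local hypersurfaces to be algebraic," *Duke Math. J.*, vol. 51, 1984.

[14] M. Weimann, "Algebraic osculation and application to factorization of sparse polynomials," *Found. Comput. Math.*, vol. 12, 2012.

[15] D. Eisenbud and S. Popescu, "The projective geometry of the Gale transform," *J. Algebra*, vol. 230, 2000.

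[16] P. Griffiths and J. Harris, *Principles of Algebraic Geometry*. Wiley, 1978.

[17] E. D. Sontag, "For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification," *J. Nonlinear Sci.*, vol. 12, 2002.

[18] W. Chen, W. Hu, F. Li, J. Li, Y. Liu, and P. Lu, "Combinatorial multi-armed bandit with general reward functions," *NeurIPS*, 2016.

[19] Q. Wang and W. Chen, "Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications," *NeurIPS*, 2017.

[20] T. Harada, Y. Kawase, and H. Sumita, "Beyond monotonicity: Stochastic online optimization under semi-bandit feedback," arXiv:2611.02739, 2026.

[21] P. Massart, "The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality," *Ann. Probab.*, vol. 18, 1990.

## Appendix

### A. COMPARISON

The works below use different kinds of intervention, so the table compares only their requirements.

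| Work | Observed response | Graph | Simultaneous inputs | Key assumption |
|---|---|---|---|---|
| [1] | All nodes | Unknown, cycles allowed | Up to $s$ | Given kernel space |
| [3] | Actions and outcome | Acyclic | 1 | Additive Gaussian noise |
| [4] | Actions and outcome | Acyclic | 1 | Outcome additive in actions |
| [5] | All sinks | Known, acyclic | Unrestricted | No linear edge |
| This paper | One scalar | Unknown, cycles allowed | 5, optimal | Regularity |

### B. PROOF OF THEOREM IV.3

We examine the lowest homogeneous term of $r-\tilde r$. It splits into contributions from finite point configurations. We show that none of these contributions can avoid all monomials in at most five variables.

#### 1) Notations

By hypothesis and analyticity, the Taylor series of $r-\tilde r$ has no monomial in five or fewer variables. In particular, the payoffs share their gradient $p_0$ and their Hessian $H$ at the origin.

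For the first model, put $\gamma_j(u)=ue_j-\sum_if_{ij}(u)e_i$ and $\psi_j=h_j-p_0^\top\gamma_j$, where the $e_i$ are the unit vectors. Then

$$z=\sum_j\gamma_j(y_j),\qquad r(z)-p_0^\top z=\sum_j\psi_j(y_j).\tag{4}$$

The vectors $\gamma_j'(0)$ are the columns of $\mathbf J$ and form a basis. Differentiating (4) gives $\psi_j'(0)=0$ and

$$H(\gamma_j'(0),\gamma_k'(0))=\psi_j''(0)\,\mathbb 1\{j=k\}=D_j\,\mathbb 1\{j=k\}.$$

By regularity, $\ker H$ is spanned by the vectors $\gamma_j'(0)$ of the linear nodes. For those nodes, $\psi_j=0$ and $\gamma_j$ stays in $\ker H$. We pass to $E=\mathbb R^N/\ker H$ and discard them. Then (4) defines a function $r_0$ near $0\in E$ with nondegenerate Hessian $H$.

The second model gives $\tilde r_0$ on the same space, and $r-\tilde r$ is the pullback of $r_0-\tilde r_0$. We may assume $E\ne0$. A *label* is a remaining node of either model, and it is of the first or second *kind* accordingly.

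Let $R_e$ be the space of homogeneous polynomials of degree $e$ on $E$, with $R_e=0$ for $e<0$. The forms $\xi_i=H(e_i,\cdot)$, $i\in[N]$, span $R_1$.

Choose $\ell\in R_1$ that is nonzero on $\gamma_j'(0)$ for every label $j$. Reparametrize each pair $(\gamma_j,\psi_j)$ so that $\ell(\gamma_j(u))=u$. With $\chi_j$ the local inverse of $\psi_j'$, define

$$v_j(\sigma)=\gamma_j'(\chi_j(\sigma)),\qquad w_j(\sigma)=\pm\chi_j'(\sigma),$$

using $+$ for the first kind and $-$ for the second. Abbreviate $v_j=v_j(0)$ and $w_j=w_j(0)$. Then $\ell(v_j(\sigma))=1$ and $w_j=\pm1/H(v_j,v_j)$. The $v_j$ of either kind form an $H$-orthogonal basis of $E$.

Join labels $j,k$ of different kinds when $H(v_j,v_k)\ne0$, and call the connected components *blocks*. Each $v_j$ is a combination of the vectors of its neighbors. Thus both kinds in a block $B$ give a basis of the same space $W_B$, and $E=\bigoplus_BW_B$. Expanding the inverse of $H|_{W_B}$ in these two bases yields

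$$\sum_{j\in B}w_jQ(v_j)=0\qquad(Q\in R_2).\tag{5}$$

For a fixed block, let $n=\dim W_B$. Let $I=\bigoplus_eI_e$ be the ideal of forms vanishing at all its $v_j$, and put

$$V_e=\{(G(v_j))_{j\in B}:G\in R_e\}.$$

Multiplication by $\ell$ shows that $V_e\subseteq V_{e+1}$. Orthogonality in $\mathbb R^B$ refers to the pairing $\sum_jw_ja_ja_j'$. For $e\ge2$, define the functional

$$\delta_B^{(e)}(G)=[\sigma^{e-2}]\sum_{j\in B}w_j(\sigma)G(v_j(\sigma)),\qquad G\in R_e.$$

By (5), $\delta_B^{(2)}=0$.

#### 2) Auxiliary Results

**Lemma B.1.** *Let $n\ge2$.*

1. *Up to scale, (5) is the only linear relation among the evaluations of quadrics at the $v_j$.*
2. *There are cubics $S_j$ with $S_j(v_k)=\mathbb 1\{j=k\}$ for $j,k\in B$.*
3. *$V_e^\perp=V_{2-e}$ for every integer $e$.*

*Proof.* Put $L_j=H(v_j,\cdot)$. Suppose $\sum_jc_jw_jQ(v_j)=0$ for all quadrics $Q$. For neighbors $j,k$, the choice $Q=L_jL_k$ gives $(c_j-c_k)H(v_j,v_k)=0$. Connectedness proves (1).

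A label with only one neighbor has a vector parallel to that neighbor's, which forces $n=1$. So $j$ has two neighbors $k,l$, and a multiple of $L_jL_kL_l$ proves (2).

Consequently $\dim V_e$ equals $1$, $n$, $2n-1$ and $2n$ for $e=0$, $1$, $2$ and $e\ge3$, respectively. Equation (5) gives $V_e\perp V_{2-e}$, and counting dimensions proves (3). ∎

**Lemma B.2.** *Let $d\ge3$. If $\delta_B^{(e)}=0$ for all $B$ and all $2\le e<d$, then*

$$r(z)-\tilde r(z)=-\frac1{d(d-1)}\sum_B\delta_B^{(d)}\Big(\big(\textstyle\sum_iz_i\xi_i\big)^d\Big)+\mathcal O(|z|^{d+1}).$$

*Proof.* For small $p\in R_1$, the Legendre transform $r_0^*(p)$ is the critical value of $p-r_0$ near $0$. By (4), it is the sum of the critical values $\phi_j(p)$ of $p(\gamma_j(u))-\psi_j(u)$.

For the argument $\varepsilon p$, the critical point satisfies $\sigma=\varepsilon p(v_j(\sigma))$, where $\sigma=\psi_j'(u)$. Moreover,

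$$\tfrac{\mathrm d}{\mathrm d\varepsilon}\phi_j(\varepsilon p)=p(\gamma_j(\chi_j(\sigma))).$$

Lagrange inversion states that $\sigma=\varepsilon A(\sigma)$ implies $[\varepsilon^k]\Psi(\sigma)=\frac1k[\sigma^{k-1}]\Psi'A^k$ for $k\ge1$. Applying it to each label gives

$$r_0^*(p)-\tilde r_0^*(p)=\sum_{e\ge2}\frac1{e(e-1)}\sum_B\delta_B^{(e)}(p^e).$$

The functions $\Phi_\vartheta=\tilde r_0^*+\vartheta(r_0^*-\tilde r_0^*)$, $\vartheta\in[0,1]$, share their quadratic part. Their Legendre transforms run from $\tilde r_0$ to $r_0$. Differentiating the critical value gives

$$\partial_\vartheta\Phi_\vartheta^*(z)=-(r_0^*-\tilde r_0^*)(p_\vartheta),$$

where $p_\vartheta=H(z,\cdot)+\mathcal O(|z|^2)$ uniformly in $\vartheta$. Integration over $\vartheta$ proves the claim. ∎

**Lemma B.3.** *Let $d\ge3$. If $\delta_B^{(e)}=0$ for $2\le e<d$, then $\delta_B^{(d)}$ vanishes on $I^2\cap R_d$.*

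*Proof.* First let $B=\{j,k\}$, so that $v_j=v_k$ and $w_j=-w_k$. If the series $(w_j(\sigma),v_j(\sigma))$ and $(-w_k(\sigma),v_k(\sigma))$ agree, there is nothing to prove. Otherwise, let $(\omega,q)\sigma^m$ be the leading term of their difference. Then

$$\delta_B^{(m+2)}(G)=\omega G(v_j)+w_j\partial_qG(v_j),$$

and all lower functionals vanish. This functional is nonzero because $\ell(q)=0$ and $\ell(v_j)=1$. Hence $m+2\ge d$, and $\delta_B^{(d)}$ is either zero or of the displayed form. In both cases it vanishes on $I^2$.

Now let $n\ge2$. For $G(\sigma,v)=\sum_i\sigma^iG_i(v)$ with $G_i\in R_{g-i}$, said to have total degree $g$, put

$$\operatorname{Tr}G=\sum_{j\in B}w_j(\sigma)G(\sigma,v_j(\sigma)).$$

Since $\ell(v_j(\sigma))=1$, for $m\ge g-2$ we have

$$[\sigma^m]\operatorname{Tr}G=\sum_{i\le m}\delta_B^{(m+2-i)}(\ell^{m+2-g}G_i).\tag{6}$$

This is zero for $g-2\le m\le d-3$. For $g=d$ and $m=d-2$, it equals $\delta_B^{(d)}(G_0)$.

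We claim that each $G_0\in I_g$ extends to some $G$ of total degree $g$ with

$$G(\sigma,v_j(\sigma))=\mathcal O(\sigma^{d-2})\quad\text{for all }j\in B.$$

Start with $G=G_0$. Suppose that $G(\sigma,v_j(\sigma))=a_j\sigma^m+\mathcal O(\sigma^{m+1})$, where $1\le m\le d-3$. Applying (6) to $GM$ for $M\in R_{m+2-g}$ gives

$$(a_j)\in V_{m+2-g}^\perp=V_{g-m}.$$

Subtracting $\sigma^m$ times a form of degree $g-m$ therefore removes the error at order $m$. Induction proves the claim.

For $G_0'\in I_{d-g}$, we now obtain

$$\delta_B^{(d)}(G_0G_0')=[\sigma^{d-2}]\operatorname{Tr}(GG_0')=0,$$

because $G_0'(v_j(\sigma))=\mathcal O(\sigma)$. ∎

In the next two lemmas, fix a block with $n\ge5$ and restrict all forms to $W=W_B$. Number the labels of one kind $1,\dots,n$, and let $\lambda_1,\dots,\lambda_n$ be the basis dual to $v_1,\dots,v_n$.

**Lemma B.4.** *Let $d\ge6$. Every linear functional $\delta$ on $R_d$ that vanishes on $I^2\cap R_d$ has the form*

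$$\delta(G)=\sum_{j\in B}\partial_{q_j}G(v_j),\qquad q_j\in W.\tag{7}$$

*Proof.* A *field* of degree $e$ is an alternating bilinear form $\beta_v$ on $W$ whose coefficients are forms of degree $e$ in $v$. By Lemma B.1, any values $\beta_k$ with $\sum_kw_k\beta_k=0$ are attained at the $v_k$ by a field of each degree $e\ge2$.

Let $\Lambda_k$ be the space of alternating forms with $v_k$ in their kernel. For $l\le n$, the space $\Lambda_l$ is spanned by the $\lambda_a\wedge\lambda_b$ with $a,b\ne l$. For linear forms $A,\zeta$, we will use

$$(A\wedge\zeta)(v_k,\cdot)=\zeta\quad\text{if }A(v_k)=1\text{ and }\zeta(v_k)=0.\tag{8}$$

*(a) We have $I_d=I_3R_{d-3}$.* Let $G\in I_e$ with $e\ge4$. Write $G(v)=\zeta_v(v)$, where $\zeta_v$ is a linear form with coefficients in $R_{e-1}$. The spaces $\Lambda_k$ span all alternating forms. We can thus choose $\omega_k\in\Lambda_k$ such that the values $\beta_k=\ell\wedge\zeta_{v_k}+\omega_k$ satisfy $\sum_kw_k\beta_k=0$.

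Interpolate these values by a field of degree $e-2$. By (8), the linear form $\zeta_v-\beta_v(v,\cdot)$ has coefficients in $I_{e-1}$. Its value at $v$ is $G(v)$. Hence $I_e=R_1I_{e-1}$.

*(b) A scalar obstruction.* For $G\in I_3$, the functional $M\mapsto\delta(GM)$ vanishes on $I_{d-3}$. As $d-3\ge3$, there are unique numbers $c_j(G)$, linear in $G$, with

$$\delta(GM)=\sum_jc_j(G)M(v_j),\qquad M\in R_{d-3}.$$

For $Q\in I_2$, the functional $\delta(Q\,\cdot)$ is likewise a combination of evaluations. So $c_j(QA)=0$ whenever $A\in R_1$ vanishes at $v_j$.

Call a quadratic field *admissible* if $\beta_{v_k}\in\Lambda_k$ for all $k$. For $a\in W$, the cubic $G^{\beta,a}(v)=\beta_v(v,a)$ then lies in $I_3$. Alternation gives $\sum_{l\le n}\lambda_lG^{\beta,v_l}=0$. Multiplying by $M\in R_{d-4}$ and applying $\delta$ yields

$$\sum_jc_j(G^{\beta,v_j})M(v_j)=0.$$

Since $d-4\ge2$, Lemma B.1 gives a scalar $\kappa(\beta)$, linear in $\beta$, such that

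$$c_j(G^{\beta,v_j})=\kappa(\beta)w_j\quad\text{for every }j.$$

If the coefficients of $\beta$ lie in $I_2$, the observation on $c_j(QA)$ shows that $\kappa(\beta)=0$. Thus $\kappa$ is a functional on

$$\mathcal Z=\Big\{(\beta_k)_{k\in B}:\beta_k\in\Lambda_k,\ \sum_kw_k\beta_k=0\Big\}.$$

*(c) The obstruction vanishes.* A *pair tuple* has entries $\omega/w_k$ at $k$ and $-\omega/w_l$ at $l\ne k$, where $\omega\in\Lambda_k\cap\Lambda_l$. Its other entries are zero. It is attained by a field $Q(v)\omega$, for which $G^{\beta,v_k}=0$. So $\kappa$ vanishes on pair tuples.

These tuples span $\mathcal Z$. To see this, let $k>n$. The linear forms vanishing at $v_k$ have a basis of the form $\lambda_a-c_a\lambda_{a_0}$, $a\ne a_0$. Hence $\Lambda_k$ is spanned by forms involving at most three coordinates, each of which lies in some $\Lambda_l$ with $l\le n$. Subtracting pair tuples therefore removes all entries with $k>n$. The remainder splits into pair tuples, separately for each $\lambda_a\wedge\lambda_b$. Consequently $\kappa=0$.

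*(d) If $G\in I_3$ has zero differential at $v_j$, then $c_j(G)=0$.* Write $G=\sum_aA_aQ_a$, where the $A_a$ are a basis of the linear forms vanishing at $v_j$. The hypothesis gives $Q_a(v_j)=0$. Put $\zeta_v=\sum_aQ_a(v)A_a$.

For $k\ne j$, choose a linear form $A$ with $A(v_j)=0$ and $A(v_k)=1$, and set $\beta_k'=A\wedge\zeta_{v_k}\in\Lambda_j$. Choose $\beta_j'\in\Lambda_j$ so that $\sum_kw_k\beta_k'=0$. Interpolate these values by a quadratic field $\beta'$ with values in $\Lambda_j$.

By (8) and $\zeta_{v_j}=0$, the field $\beta_v=\beta_v'-\ell\wedge\zeta_v$ is admissible. It satisfies $G^{\beta,v_j}=G$, so (c) proves the claim.

It follows that $c_j(G)=\partial_{q_j}G(v_j)$ on $I_3$, for some $q_j\in W$. By (a), both sides of (7) agree on $I_d$. Their difference is then a combination of evaluations at the $v_j$. Euler's identity $\partial_{v_j}G(v_j)=d\cdot G(v_j)$ absorbs it into the $q_j$. ∎

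**Lemma B.5.** *Let $d\ge6$, and let $\delta$ have the form (7). Suppose that*

$$\delta(\xi_i^m\xi_l^{d-3-m}M)=0\qquad(i,l\in[N],\ 0\le m\le d-3,\ M\in R_3).\tag{9}$$

*Then $\delta=0$.*

*Proof.* Since the $\xi_l$ span $R_1$, condition (9) implies

$$\delta(\xi_i^{d-4}M)=0\qquad(M\in R_4).\tag{10}$$

It suffices to prove that every $q_j$ is a multiple of $v_j$. Then $\delta$ is a combination of evaluations, and testing it on $\xi_i^{d-3}S_j$ shows that all coefficients vanish.

*(a) We have $\partial_{q_j}Q(v_j)=0$ for all $Q\in I_2$ and all $j$.* Put $\eta_j=\partial_{q_j}Q(v_j)$. Apply (10) to $QM$ with $M\in R_2$. By Lemma B.1, there are constants $\kappa_i$ with

$$\xi_i(v_j)^{d-4}\eta_j=\kappa_iw_j\quad\text{for all }i,j.$$

Suppose some $\eta_j\ne0$. Then some $\kappa_i$ is nonzero, say $\kappa_1$, so all $\eta_j$ and all $\xi_1(v_j)$ are nonzero. The forms $G_i=\kappa_1\xi_i^{d-4}-\kappa_i\xi_1^{d-4}$ then lie in $I$. By (10),

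$$\partial_{q_j}G_i(v_j)=\delta(G_i\ell S_j)=0.$$

Subtract a multiple of $v_j$ from $q_j$ to obtain $q_j'$ with $\xi_1(q_j')=0$. The last equation becomes $\xi_i(v_j)^{d-5}\xi_i(q_j')=0$. If $\kappa_i\ne0$, then $\xi_i(v_j)\ne0$. If $\kappa_i=0$, then $\xi_i$ vanishes at every point of the block, hence on $W$. In both cases $\xi_i(q_j')=0$. Thus $q_j'=0$ and $\eta_j=0$, a contradiction.

*(b) A parameter for each point.* Suppose now that $q_1$ is not a multiple of $v_1$. The choice of label 1 loses no generality. Write $\tau_a=\lambda_a(q_1)$. By (a), there are numbers $t_k$ with

$$w_1\partial_{q_1}Q(v_1)+\sum_kw_kt_kQ(v_k)=0\qquad(Q\in R_2).$$

By (5), we may add a constant to all $t_k$ and so make them nonzero.

Take $Q=\lambda_aA$ with $a\ge2$ and arbitrary $A\in R_1$. The vector with entry $\tau_a$ at label 1 and entries $t_k\lambda_a(v_k)$ elsewhere then lies in $V_1^\perp=V_1$. Its first $n$ entries identify the corresponding linear form as $\mu_a=\tau_a\lambda_1+t_a\lambda_a$. With $u_1=0$ and $u_k=1/t_k$ for $k\ne1$, we get

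$$\lambda_a(v_k)=u_k\mu_a(v_k)\qquad(a\ge2,\ k\in B).\tag{11}$$

The same argument with $Q=\lambda_1A$ gives, for $k>n$,

$$(t_k-t_1-2\tau_1)\lambda_1(v_k)=\sum_{a\ge2}\frac{w_1\tau_a}{w_a}\lambda_a(v_k).\tag{12}$$

Among the indices $a\ge2$ with $\tau_a\ne0$, choose a set $\mathcal A$ containing one representative for each distinct value $t_a$. Let $g=|\mathcal A|\ge1$, and define

$$\Gamma(u)=\prod_{a\in\mathcal A}(1-t_au)\cdot\Big(v_1+\sum_{a\ge2}\frac{\tau_au}{1-t_au}v_a\Big).$$

This is a polynomial curve of degree at most $g$. Its $g+1$ coordinates indexed by $\{1\}\cup\mathcal A$ are linearly independent, as evaluation at $0$ and at the points $1/t_a$ shows. Hence there are linear combinations $\pi_0,\dots,\pi_g$ of these coordinates with $\pi_i(\Gamma(u))=u^i$.

*(c) Projection onto the curve.* Work over the dual numbers $\mathbb R[\epsilon]/(\epsilon^2)$, and put $\hat v_k=v_k+\epsilon q_k$. Then $\delta(G)=[\epsilon]\sum_kG(\hat v_k)$.

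By (11), the quadrics $\lambda_a\mu_b-\lambda_b\mu_a$, $a,b\ge2$, lie in $I_2$. By (a), they vanish at every $\hat v_k$. For each $k$, some $\mu_a(v_k)$ is nonzero. For $k=1$ this is a nonzero $\tau_a$, and otherwise it follows from (11) because $v_k$ is not parallel to $v_1$. Therefore there is $\hat u_k=u_k+\epsilon\dot u_k$ such that $v=\hat v_k$ solves

$$(1-t_a\hat u_k)\lambda_a(v)=\hat u_k\tau_a\lambda_1(v)\qquad(a\ge2).\tag{13}$$

The vector $\Gamma(\hat u_k)$ solves the same equations.

Let $o$ be the index in $\mathcal A$ with $t_ou_k=1$ if there is one, and let $o=1$ otherwise. Then $\lambda_o(\Gamma(u_k))\ne0$. Choose $\hat\alpha_k=\alpha_k+\epsilon\dot\alpha_k$ so that

$$\hat e=\hat v_k-\hat\alpha_k\Gamma(\hat u_k)\quad\text{satisfies}\quad\lambda_o(\hat e)=0.$$

If $o\ne1$, equation (13) for $a=o$ gives $\lambda_1(\hat e)=0$. So in either case $\lambda_1(\hat e)=0$, and $(1-t_a\hat u_k)\lambda_a(\hat e)=0$ for all $a\ge2$. We draw four conclusions.

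1. The factor $1-t_a\hat u_k$ is invertible for $a\in\mathcal A\setminus\{o\}$. Hence $\pi_i(\hat v_k)=\hat\alpha_k\hat u_k^i$.
2. If $\dot u_k\ne0$, none of these factors is zero, so $\hat e\equiv0$ modulo $\epsilon$. Hence $v_k=\alpha_k\Gamma(u_k)$.
3. For $k=1$, all factors are invertible. Hence $\hat v_1=\hat\alpha_1\Gamma(\hat u_1)$. Here $\alpha_1=1$, and (13) gives $\dot u_1=1$.
4. The labels $k\ne1$ with $\alpha_k\ne0$ have at most $2g+1$ distinct values $u_k$.

For the last conclusion, the case $o\ne1$ accounts for at most $g$ values. If $o=1$, then $\lambda_1(v_k)\ne0$, so $k>n$. Equations (11) and (12) give

$$t_k-t_1-2\tau_1=\sum_{a\ge2,\ \tau_a\ne0}\frac{w_1\tau_a^2}{w_a(t_k-t_a)}.$$

Clearing denominators gives a monic equation of degree $g+1$ for $t_k$.

*(d) Counting poles.* For $M\in R_{d-3}$, define the rational function

$$\rho_M(u)=[\epsilon]\sum_k\frac{M(\hat v_k)\hat\alpha_k^3}{u-\hat u_k},\qquad\text{where}\quad\frac1{u-\hat u_k}=\frac1{u-u_k}+\frac{\epsilon\dot u_k}{(u-u_k)^2}.$$

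Terms with $\alpha_k=0$ vanish. By conclusion 1, for $0\le e\le3g$ the coefficient of $u^{-e-1}$ at infinity is $\delta(M\pi_a\pi_b\pi_c)$ with $a+b+c=e$. Thus (9) gives $\rho_M=\mathcal O(u^{-3g-2})$ for every monomial $M$ in two of the $\xi_i$.

Put $\bar\xi_i=\xi_i\circ\Gamma$. For a monomial $M$ of degree $d-4$ in $\xi_i,\xi_l$, consider

$$\bar\xi_l\,\rho_{\xi_iM}-\bar\xi_i\,\rho_{\xi_lM}=\mathcal O(u^{-2g-2}).\tag{14}$$

The numerator of its $k$th term contains the factor

$$\bar\xi_l(u)\xi_i(\hat v_k)-\bar\xi_i(u)\xi_l(\hat v_k).$$

By conclusion 2, this factor cancels every double pole. By conclusion 3, it is divisible by $u-\hat u_1$ when $k=1$, so there is no pole at $0$. By conclusion 4, the function (14) has at most $2g+1$ poles, all simple. Its decay then forces it to vanish.

Iterating this identity gives

$$\bar\xi_l^{\,d-3}\rho_{\xi_i^{d-3}}=\bar\xi_i^{\,d-3}\rho_{\xi_l^{d-3}}.$$

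Hence $\rho=\rho_{\xi_i^{d-3}}/\bar\xi_i^{\,d-3}$ is the same function for all $i$ with $\bar\xi_i\ne0$.

The $\bar\xi_i$ span all polynomials of degree at most $g$, so they have no common complex zero. Therefore $\rho$ has at most $2g+2$ poles, each of order at most two. A double pole can occur only at some $u_k$ with $\dot u_k\ne0$. By conclusion 3, there is a double pole at $0$, so $\rho\ne0$.

Choosing $\bar\xi_i$ of degree $g$ shows that $\rho=\mathcal O(u^{-dg-2})$. The total pole order is thus at least $dg+2$, and

$$6g+2\le dg+2\le4g+4.$$

So $g=1$ and there are four double poles. By conclusion 2, four of the $v_k$ lie in the two-dimensional span of $\Gamma$. Evaluations of quadrics at these four points are linearly dependent. This contradicts Lemma B.1(1), since (5) involves all $2n>4$ points. ∎

#### 3) Proof

Suppose $r\ne\tilde r$. By Lemma B.2, some $\delta_B^{(d)}$ is nonzero. Take the smallest such $d\ge3$, and write $\delta_B=\delta_B^{(d)}$ and $\delta=\sum_B\delta_B$. Comparing coefficients in Lemma B.2 shows that

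$$\delta\text{ vanishes on every degree-}d\text{ monomial in at most five of the }\xi_i.\tag{15}$$

*Separating the blocks.* Choose coordinates adapted to $E=\bigoplus_BW_B$. The coordinates of other blocks lie in the ideal of $B$. By Lemma B.3, $\delta_B$ vanishes on all multiples of a product of two such coordinates.

Fix $G\in R_{d-e}$ with $e\ge3$. The functional $\delta_B(G\,\cdot)$ on $R_e$ can be nonzero only on coordinate monomials with at least $e-1$ factors from $B$. No monomial has this property for two blocks. Hence $\delta(G\,\cdot)=0$ implies $\delta_B(G\,\cdot)=0$ for every $B$.

If $d\le5$, then (15) gives $\delta=0$. The choice $G=1$ makes every $\delta_B$ zero, a contradiction. So $d\ge6$. Now take $G=\xi_i^m\xi_l^{d-3-m}$. Every cubic is a combination of products of three $\xi$'s, so (15) gives $\delta(G\,\cdot)=0$. Thus each $\delta_B$ satisfies (9) and (10) on $E$.

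*Restricting to $W_B$.* Let $A\in R_1$ vanish on $W_B$. By Lemma B.3,

$$\delta_B(AM)=\sum_jc_jM(v_j)\qquad(M\in R_{d-1})$$

for some $c_j$, where the sum runs over the distinct points of $B$. Take $M=\xi_i^{d-4}S_j$, with $S_j=\ell^3$ if $n=1$. By (10), $c_j\xi_i(v_j)^{d-4}=0$ for all $i$, so $c_j=0$. Therefore $\delta_B(G)$ depends only on $G|_{W_B}$.

*Small blocks.* Let $G$ be a monomial of degree $d-1$ in at most four of the $\xi_i$. By (15), $\sum_B\delta_B(G\,\cdot)=0$ on $R_1$. Each summand vanishes on the coordinates of all other blocks, so each summand is zero. If $\dim W_B\le4$, these monomials $G$ span the forms of degree $d-1$ on $W_B$. Hence $\delta_B=0$.

*Large blocks.* If $\dim W_B\ge5$, Lemmas B.3 and B.4 put $\delta_B$ in the form (7). Lemma B.5 then gives $\delta_B=0$.

All $\delta_B$ vanish, contradicting the choice of $d$. ∎

### C. REMAINING PROOFS

#### 1) Proof of Corollary IV.5

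Proposition IV.4(1) settles $s\le4$. For $s\ge5$, Theorem IV.3 shows that $\mathcal C$ is determining, and $K\le10N/s$.

For the lower bound, relabel the instance (3). Given a four-element set $S$ and distinct $a,b\notin S$, a determining family must cover $S\cup\{a\}$ or $S\cup\{b\}$. So each $S$ has at least $N-5$ covered extensions. The number of covered five-element sets is therefore at least

$$\frac{N-5}{5}\binom N4\ge\frac12\binom N5.$$

One super arm covers at most $\binom s5$ of them, and $\binom N5/\binom s5\ge(N/s)^5$. ∎

#### 2) Proof of Theorem IV.6

*Identification.* We use the dimension count of [17]. One sweep through $\mathcal C$ draws $\omega=(\mathbf b^{\mathbf x})_{\mathbf x\in\mathcal C}$, almost surely in $\Omega=(0,1)^{N|\mathcal C|}$. For some open $U\supseteq\Theta$, the function

$$\Phi(\theta,\omega)=\sum_{\mathbf x\in\mathcal C}\big((r_\theta-r)(\mathbf x\odot\mathbf b^{\mathbf x})\big)^2$$

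is analytic on $U\times\Omega$.

Suppose $\Phi(\theta,\cdot)$ is not identically zero but vanishes at the sweeps $\omega_0,\dots,\omega_P$. It vanishes to finite order at each of them. So for each $k$, some partial derivative $\Phi_k$ in $\omega$, possibly $\Phi$ itself, satisfies

$$\Phi_k(\theta,\omega_k)=0,\qquad\nabla_\omega\Phi_k(\theta,\omega_k)\ne0.$$

There are countably many choices of these derivatives. Each choice defines a submanifold of $U\times\Omega^{P+1}$ of codimension $P+1$. Since $\dim U=P$, its projection to $\Omega^{P+1}$ is a Lebesgue null set.

Thus, almost surely, every consistent $\theta$ has $\Phi(\theta,\cdot)\equiv0$. Theorem IV.3 and analytic continuation give $\hat r=r$ on $[0,1]^N$.

*Regret.* We follow [18], [19]. By [21], the empirical distribution function of $m$ independent samples deviates from the true one by more than $\varepsilon$ in supremum norm with probability at most $2e^{-2m\varepsilon^2}$. Take a union bound over arms and sample counts. In round $t$, all deviations are at most $\mathbf C_t[i]$, except with probability $2Nt^{-2}$. The exceptional rounds contribute at most $\pi^2N\Delta_{\max}/3$.

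In the other rounds, replace one marginal at a time and integrate by parts. This gives

$$|\hat\mu_t(\mathbf x)-\mu(\mathbf x)|\le L\sum_ix_i\mathbf C_t[i]\quad\text{for all }\mathbf x\in\mathcal X.$$

Maximizing (2) then ensures $\Delta(\mathbf x_t)\le2L\sum_i\mathbf x_t[i]\mathbf C_t[i]$. For a suboptimal choice,

$$\Delta(\mathbf x_t)\le2\Delta(\mathbf x_t)-\Delta_{\min}\le\sum_{i:\mathbf x_t[i]=1}\left(\sqrt{\frac{24L^2\ln T}{\mathbf m_t[i]}}-\frac{\Delta_{\min}}s\right).$$

A summand is positive only if $\mathbf m_t[i]\le M:=24L^2s^2\ln T/\Delta_{\min}^2$. Each arm is selected at most once at each value of its counter. Its total contribution is therefore at most

$$2\sqrt{24L^2M\ln T}=\frac{48L^2s\ln T}{\Delta_{\min}}.$$

Summing over the arms and adding the exceptional and initial rounds proves the bound. ∎
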